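# Worst-Case Window Lengths of Truncated Max-log-map (MLM) Detectors on Binary ISI Channels at High SNR

Claude

*Autonomous unpublished manuscript*

**Abstract.** A truncated max-log-map (MLM) detector examines $m$ symbols on each side of the one being decided, and pins the unknown symbols beyond them to a boundary sequence. We ask how large $m$ must be, in terms of the channel memory $\ell$ alone, before the choice of boundary stops mattering. For uniform binary inputs, without noise or at sufficiently high signal-to-noise ratio (SNR), the answer is $\exp(\Theta(\sqrt\ell))$.

A window of this length suffices for every channel, for both decisions and reliabilities. On an explicit channel, for windows up to $\exp(c\sqrt\ell)$, a data-dependent choice of boundary can with high probability steer the decision to either value. For the partial-response channels $(1-D)(1+D)^{\ell-1}$ the answer is $\exp(\Theta(\ell^{1/3}))$. On both families the fixed all-ones boundary leaves an error floor of at least $2^{-6\ell}$ over these ranges of $m$. Without noise, a detector with unpinned boundaries gets below that floor with $m=O(\ell^2)$.

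## I. Introduction

Sequence detectors for intersymbol interference (ISI) channels [2] are usually run on a sliding window. Lim and Kavčić [1] derived the joint distribution of the reliabilities of such a detector, the $m$-truncated MLM detector. They pin the symbols just outside the window to $+1$, and note that any other sequence could be used. On a channel of memory one, they found $m=2$ adequate at 3 dB but needed $m=5$ at 10 dB. This suggests a question. At high SNR, how long a window is needed before the pinned symbols are forgotten?

The customary answer is a small multiple of the memory. It comes from the study of convolutional codes [3]–[5]. For hidden Markov models, barrier constructions prove that optimal paths eventually merge [6], and the merging time has been computed for symmetric two-state models [7]. On partial-response channels, error sequences with zero output are a known cause of slow merging [8], [9]. Decision-feedback equalizers can need a time exponential in $\ell$ to recover from a wrong state [10], [11]. We know of no earlier result that determines the worst-case window of a sequence detector in terms of $\ell$.

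We show that, at high SNR, this window is $\exp(\Theta(\sqrt\ell))$. In particular no polynomial in $\ell$ suffices. Superpolynomial growth already occurs on the standard magnetic recording channels $(1-D)(1+D)^{\ell-1}$ [12], where the order is $\exp(\Theta(\ell^{1/3}))$. The cause is that a wrong boundary can make the detector act as a sigma-delta modulator, reproducing the data plus a constant offset that the channel cannot see.

Two tools are borrowed. The lower bounds use Güntürk's one-bit modulators [13]. The upper bound uses an inequality of Borwein and Erdélyi [14], on a circle inside the unit disc, as was done for trace reconstruction in [15], [16].

**Notation:** Intervals of time are sets of integers. A finite sequence $h$ is identified with the polynomial $h(D)=\sum_i h_iD^i$. We write $*$ for convolution and $\hat h(\omega)=\sum_t h_te^{-i\omega t}$. The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_1$ is the sum of absolute values. A *ternary* sequence has entries in $\{-1,0,1\}$, and its *weight* is its number of non-zero entries.

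## II. The Truncated MLM Detector

The channel output is
$$Z_t=\sum_{i=0}^{\ell}h_iA_{t-i}-W_t ,$$
where $h\ne0$ is real. Zero taps are allowed, so "memory $\ell$" means memory at most $\ell$. The inputs $A_t$ are independent and uniform on $\{-1,1\}$. The noise is zero-mean, jointly Gaussian and independent of the inputs. Its covariance is arbitrary, and $\sigma^2=\sup_t\mathbb E\{W_t^2\}$. We allow $\sigma=0$.

Consider the window $[t-m,t+m]$. A *boundary* $b$ assigns signs to the $2\ell$ instants $\tau$ with $m<|\tau-t|\le m+\ell$. A *candidate* is a sign sequence $a$ on $[t-m-\ell,t+m+\ell]$ that extends $b$. We describe it by its error sequence
$$e=(A-a)/2,\qquad e_\tau\in\{0,A_\tau\}.$$
One quarter of the squared distance between the received samples and the output of the candidate is
$$f(e)=\sum_{\tau=t-m}^{t+m+\ell}\big((h*e)_\tau-W_\tau/2\big)^2. \tag{1}$$
The detector minimizes $f$ and outputs the central symbol $a_t$. Put
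$$S_t(m,b)=\min_{e_t=0}f(e)-\min_{e_t\neq0}f(e). \tag{2}$$
For the all-ones boundary $b=\mathbf 1$, this is the variable $X_t-Y_t$ of [1]. When $\sigma>0$, the reliability is $2|S_t|/\sigma^2$. As in [1], we count $S_t\ge0$ as an error. Ties have probability zero when the noise is white and $\sigma>0$.

**Definition 1.** Let
$$P_m=\Pr\{S_0(m,\mathbf 1)\ge0\},\qquad Q_m=\Pr\{S_0(m,b)\geq 0\text{ for some } b\}.$$

Thus $P_m$ is the error probability of the detector of [1], and $P_m\le Q_m$. Without noise the true boundary always gives the right decision. In that case $Q_m$ is the probability that the optimal paths between the $4^\ell$ pairs of end states do not all agree at the center.

## III. Key Observation and Main Results

### A. Key observation

Suppose that
$$h(D)=(1-D)g(D),\qquad g_i\ge0,\qquad \sum_{i=0}^{\ell-1}g_i=1. \tag{3}$$
The *level* of a candidate is the local average $y_\tau=(g*e)_\tau$, defined for $t-m-1\le\tau\le t+m+\ell$. The channel sees only changes of level, because $(h*e)_\tau=y_\tau-y_{\tau-1}$. The first level $y_{t-m-1}$ is fixed by the boundary and the data.

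**Proposition 1 (Key Observation).** *Assume (3), and let $N\ge 2m+\ell+2$. Suppose that some candidate $e^*$ has levels satisfying $\sum_\tau(y^*_\tau+\beta/2)^2\le\eta^2$ for a real number $\beta$. Then every candidate $e$ with the same boundary and with $f(e)\le f(e^*)$ satisfies*
$$|y_\tau+\beta/2|\le\sqrt N\,(3\eta+\|W\|)\quad\text{for all }\tau. \tag{4}$$
*Here $\|W\|$ is taken over the samples in (1).*

*Proof.* Take all norms over the range of (1). We have $\|h*e^*\|\le2\eta$. Since $\|h*e-W/2\|\le\|h*e^*-W/2\|$, it follows that $\|h*e\|\le2\eta+\|W\|$. The two candidates have the same first level, which is within $\eta$ of $-\beta/2$. Now sum the increments of $y$ and apply the Cauchy–Schwarz inequality. ∎

So if one candidate can hold a wrong level accurately, the detector must hold that level across the whole window. We will see that, for most data, a level can be held to exponential accuracy.

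### B. Main results

The lower bounds concern two channels of the form (3), up to scale:
$$h^{\rm sp}(D)=(1-D)(1+D+\dots+D^{\nu-1})^{\nu},\qquad \nu=\lfloor\sqrt\ell\rfloor,$$
$$h^{\rm pr}(D)=(1-D)(1+D)^{\ell-1}.$$
For $\ell=1,2,3$, the channel $h^{\rm pr}$ is the dicode, PR4 and EPR4 channel, respectively. Throughout, we put
$$\alpha=1/3\ \text{ for } h=h^{\rm pr},\qquad \alpha=1/2\ \text{ for every other channel}.$$

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $h$ be any channel of memory $\ell\ge1$, and put $L=\exp(C\ell^\alpha)$. Let $n\ge L$ be an integer, and suppose that $\sigma\le\|h\|/(nL)$. Then, with probability at least $1-2^{-n/(3\ell)}$, the number $S_0(m,b)$ is negative and is the same for all $m\ge n$ and all boundaries $b$.*

On this event the decision is correct, and the reliability is exactly that of an arbitrarily long window. The next theorem shows that $L$ cannot be improved, apart from the constant $C$.

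**Theorem 2.** *For every $\epsilon\in(0,1)$ there are $c>0$ and $\ell_0$ with the following property. Let $\ell\ge\ell_0$, let $h$ be $h^{\rm sp}$ or $h^{\rm pr}$, and let the noise be stationary. Suppose that*
$$\ell\le m\le\exp(c\ell^\alpha),\qquad \sigma\le c\|h\|/m .$$
*Then, with probability at least $1-\epsilon$, each of the values $+1$ and $-1$ is the central symbol of a minimizing candidate for some boundary. In particular $Q_m\ge1-\epsilon$.*

The boundaries in Theorem 2 depend on the data and may depend on the noise. For the fixed boundary of [1], we obtain an error floor that lasts over a range of the same form.

**Theorem 3.** *There are absolute constants $c>0$ and $\ell_0$ with the following property. Let $\ell\ge\ell_0$, and let $h$ be $h^{\rm sp}$ or $h^{\rm pr}$. If*
$$\ell\le m\le\exp(c\ell^\alpha),\qquad \sigma\le c\|h\|/(\ell m),$$
*then $P_m\ge\Pr\{S_0(m,\mathbf 1)>0\}\ge2^{-6\ell}$.*

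For $\sigma=0$, let $m_Q(\ell,\epsilon)$ be the least $m_0$ such that $Q_m\le\epsilon$ for all $m\ge m_0$ and all channels of memory $\ell$. Define $m_P(\ell,\epsilon)$ in the same way from $P_m$.

**Corollary 1.** *There are absolute constants $c,C>0$ such that, for all large $\ell$ and all $0<\epsilon\le1/2$,*
$$e^{c\sqrt\ell}+c\,\ell\log(1/\epsilon)\ \le\ m_Q(\ell,\epsilon)\ \le\ e^{C\sqrt\ell}+C\ell\log(1/\epsilon).$$
*The same bounds hold for $m_P(\ell,\epsilon)$ when $\epsilon<2^{-6\ell}$.*

*Proof.* The upper bounds follow from Theorem 1 with $n=m$. Theorems 2 and 3, applied to $h^{\rm sp}$, give lower bounds $e^{c\sqrt\ell}$.

For the second term take $h=1-D^\ell$, for which the residue classes modulo $\ell$ decouple. Suppose that $A_\tau=-1$ at all $2\lfloor m/\ell\rfloor+3$ multiples of $\ell$ in $[-m-\ell,m+\ell]$. With the all-ones boundary, the all-ones candidate is then the only one with zero cost on this class. Hence $Q_m\ge P_m\ge2^{-2\lfloor m/\ell\rfloor-3}$. Combine the two lower bounds and decrease $c$. ∎

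**Remark 1.** The exponents have a simple heuristic explanation. A binary sequence can be shaped to accuracy $e^{-r}$ on a band of width about $1/r$. A filter of length $\ell$ needs a band of width about $r/\ell$ to fall from $1$ to $e^{-r}$, and the binomial filter needs about $\sqrt{r/\ell}$. Equating the widths gives $r=\ell^{1/2}$ and $r=\ell^{1/3}$, respectively.

## IV. Proof of Theorem 1

We show that few error sequences have a small output, and that long ones are therefore unlikely to fit the data.

Scaling $h$ and $W$ together does not affect the statement, so assume that $\max_{|z|=1}|h(z)|=1$. Then $\|h\|\le1$ and $\|h\|_1\le\sqrt{\ell+1}$. Put $k=4\ell^\alpha$. The constants $C_1,C_2,\dots$ are absolute. Since $\ell\le k^3$, any fixed power of $\ell$ is at most $e^{O(k)}$.

### A. Counting error sequences with small output

**Lemma 1.** *There is a polynomial $\tilde h$ of degree at most $\ell$, with $|\tilde h|=|h|$ on the unit circle, such that $|\tilde h|\ge e^{-k}$ on an arc*
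$$\Gamma=\{\rho e^{i\theta}:|\theta-\theta_0|\le1/k\},\qquad 1/2\le\rho\le1-1/(2\ell).$$

*Proof.* First let $\alpha=1/2$. Let $\tilde h$ be the minimum-phase version of $h$, which has no zeros in the open unit disc. Put $\rho=1-2/k$. Apply the maximum principle to the polynomial $z^\ell\tilde h(\rho/z)$. This gives a point $\zeta=\rho e^{i\theta_0}$ with
$$|\tilde h(\zeta)|\ge\rho^\ell\ge e^{-\sqrt\ell}.$$
The function $-\log|\tilde h|$ is harmonic and non-negative in the disc of radius $2/k$ about $\zeta$. By Harnack's inequality, it is at most $3\sqrt\ell\le k$ within distance $1/k$ of $\zeta$.

Now let $h=h^{\rm pr}$. Take $\tilde h=h$, $\rho=1-1/(2\ell)$ and $\theta_0=0$. With our scaling, $|h(z)|\ge\frac12|1-z|\,|(1+z)/2|^{\ell-1}$. On $\Gamma$ we have $|1-z|\ge1/(2\ell)$ and
$$|1+z|/2\ge\sqrt\rho\cos(\theta/2)\ge\sqrt\rho\,e^{-\theta^2/4}.$$
Since $\rho^\ell\ge1/2$, we obtain $|h|\ge e^{-\ell/(4k^2)}/(8\ell)\ge e^{-k}$. ∎

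We use the following case of [14, Corollary 3.2]. *If a polynomial has constant coefficient $1$ and all its other coefficients have modulus at most $2$, then its maximum modulus on any arc of the unit circle of length $2/k$ is at least $e^{-C_1k}$.*

**Lemma 2.** *There are an integer $T\le e^{C_2k}$ and a number $\delta\in[e^{-C_2k},1]$ with the following property. If two finitely supported ternary sequences $e,e'$ first differ at time $t$, then*
$$|(\tilde h*(e-e'))_\tau|\ge\delta\quad\text{for some }\tau\in[t,t+T).$$
*In particular, $\|h*e\|\ge\delta$ for every non-zero, finitely supported ternary $e$.*

*Proof.* Take $t=0$ and put $v=e-e'$. Apply the quoted inequality to $v(\rho z)/v_0$. Together with Lemma 1, it gives a point $z\in\Gamma$ with
$$|\tilde h(z)v(z)|\ge e^{-(C_1+1)k}.$$
The coefficients of $\tilde hv$ are bounded by $2\sqrt{\ell+1}\le3\ell$. Hence the terms of degree at least $T$ contribute at most $6\ell^2e^{-T/(2\ell)}$. For a suitable $T=O(\ell k)$ this is at most half of the displayed lower bound. One of the first $T$ coefficients therefore has modulus at least $\delta=e^{-(C_1+1)k}/(2T)$.

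For the last claim take $e'=0$, and use $\|h*e\|=\|\tilde h*e\|$. ∎

**Lemma 3.** *Let $J$ be an interval of $p$ instants. At most $(3p+1)^M$ ternary sequences supported on $J$ satisfy $\|h*e\|\le5\ell$, where $M=100\ell^2T/\delta^2$.*

*Proof.* Call $t\in J$ *loud* for $e$ if $|(\tilde h*e)_\tau|\ge\delta/2$ for some $\tau\in[t,t+T)$. Since $\|\tilde h*e\|\le5\ell$, at most $M$ instants are loud.

The loud instants, together with the values of $e$ at them, determine $e$. Indeed, suppose that two different sequences share this information. Their first difference is then at an instant that is loud for neither, which contradicts Lemma 2. So $e$ is specified by a list of at most $M$ pairs (instant, value). ∎

### B. Completing the proof

Put $p=\lfloor(n-\ell)/2\rfloor$ and
$$J_1=[1,p],\qquad J_0=(p,p+\ell],\qquad J_2=(p+\ell,2p+\ell].$$
We exclude two events.

The first is $\|W\|\ge\delta$, with the norm taken over $[-n,n+\ell]$. There are at most $4n$ samples. For large $C$ we have $\sigma\le\delta/(3n)$. A union bound over the samples bounds the probability of this event by
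$$8n\exp\!\big(-\delta^2/(8n\sigma^2)\big)\le8ne^{-n}.$$

The second is that, for one of the four intervals $J=\pm J_1,\pm J_2$, some sequence counted in Lemma 3 has no $\ell$ consecutive zeros in $J$ and satisfies $e_\tau\in\{0,A_\tau\}$ for all $\tau$. A fixed such sequence has weight at least $\lfloor p/\ell\rfloor$. This event therefore has probability at most
$$4(3p+1)^M2^{-\lfloor p/\ell\rfloor}.$$
Since $M\le e^{C_3k}$ and $n\ge L$, the two probabilities sum to at most $2^{-n/(3\ell)}$ when $C$ is large. Assume from now on that neither event occurs.

Fix any $m\ge n$ and any boundary. Let $e$ attain either of the two minima in (2), with $t=0$. Let $J\subset[-n,n]$ be an interval not containing $0$. Write $e=e^{\rm in}+e^{\rm out}$, where $e^{\rm in}$ is the restriction of $e$ to $J$.

The sequence $e^{\rm out}$ competes in the same minimum, so $f(e)\le f(e^{\rm out})$. Expanding this inequality and using Cauchy–Schwarz gives
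$$\|h*e^{\rm in}\|\le2\|h*e^{\rm out}\|_{J^+}+\|W\|, \tag{5}$$
where the first norm on the right is taken over $J^+=[\min J,\max J+\ell]$.

On $J^+$, the sequence $h*e^{\rm out}$ has at most $2\ell$ non-zero entries, each of modulus at most $\sqrt{\ell+1}$. So (5) gives $\|h*e^{\rm in}\|\le5\ell$. Since the second event is excluded, $e$ has $\ell$ consecutive zeros in each of $\pm J_1$ and $\pm J_2$.

Now let $J$ be the interval between such a run in $J_1$ and such a run in $J_2$. Then $h*e^{\rm out}$ vanishes on $J^+$, and (5) gives $\|h*e^{\rm in}\|<\delta$. By Lemma 2, $e^{\rm in}=0$. Thus $e$ vanishes on $J_0$, and in the same way on $-J_0$.

Both minima in (2) may therefore be taken over sequences that vanish on $\pm J_0$. For such sequences, $f$ is the sum of a function $f_{\rm in}$ of the entries in $[-p,p]$ and a function of the entries in $|\tau|>p+\ell$. The two can be minimized separately, and the second minimum cancels in (2). What remains depends on neither $m$ nor $b$.

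It is negative, because every non-zero ternary $e$ supported on $[-p,p]$ satisfies
$$f_{\rm in}(e)-f_{\rm in}(0)\ge\|h*e\|\,(\|h*e\|-\|W\|)>0 .\qquad∎$$

## V. Proofs of Theorems 2 and 3, and Some Comments

### A. Holding a level

Scale $h$ and $W$ so that (3) holds. Then $\|h\|\le2$. Fix $\mu\in(0,1/5]$ and put $K=32/\mu^2$. For large $\ell$, both channels satisfy
$$|\hat g(\omega)|\le(Kr|\omega|)^{-r},\qquad 0<|\omega|\le\pi, \tag{6}$$
for an integer $r\ge c_\mu\ell^\alpha$, where $c_\mu>0$ depends only on $\mu$. We check the two cases.

- For $h^{\rm sp}$ we have $|\hat g(\omega)|\le\min\{1,\pi/(\nu|\omega|)\}^\nu$. Take $r=\lfloor\nu/(\pi K)\rfloor$.
- For $h^{\rm pr}$ we have $|\hat g(\omega)|\le e^{-(\ell-1)\omega^2/8}$. Hence $|\omega|^r|\hat g(\omega)|\le\big(4r/(\mathrm e(\ell-1))\big)^{r/2}$. Take the largest $r$ with $2K^2r^3\le\ell-1$.

We need a low-pass filter $\kappa$ of de la Vallée Poussin type. For $0<\theta\le\pi$, the triangle $\Lambda_\theta(\omega)=\max\{0,1-|\omega|/\theta\}$ is the transform of a non-negative sequence with sum $1$. Put
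$$\omega_0=2/(Kr),\qquad \hat\kappa=(11\Lambda_{11\omega_0}-\Lambda_{\omega_0})/10 .$$
Then $0\le\hat\kappa\le1$, and $\hat\kappa=1$ on $[-\omega_0,\omega_0]$. Also
$$\sum_t\kappa_t=1,\qquad \|\kappa\|_1\le6/5,\qquad \|\kappa\|^2\le11\omega_0/\pi\le\mu^2/(4r).$$
By Hoeffding's inequality, for any finite set $\mathcal F$ of instants and any $\tau$,
$$\Pr\{|(\kappa*(A1_{\mathcal F}))_\tau|>\mu\}\le2e^{-2r}. \tag{7}$$

The next lemma is due to Güntürk [13]. The Appendix proves it in the form that we use.

**Lemma 4.** *Let $\lambda=\lceil10/\mu\rceil$ and $r\ge1$. There is a polynomial $F(D)=1-\sum_jd_jD^{n_j}$, with all $n_j\ge1$, such that $\sum_j|d_j|\le1+\mu$ and $|\hat F(\omega)|\le(\lambda r|\omega|)^r$ for all real $\omega$.*

**Lemma 5.** *Let $x$ be supported on an interval $I$ of $N$ instants, with $|x_\tau|\le1$. Suppose that $|\beta+(\kappa*x)_\tau|\le1-\mu$ on $I$. Then there is $q\in\{-1,1\}^I$ such that $e^*=(x-q)/2$ satisfies*
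$$\sum_\tau\big((g*e^*)_\tau+\beta/2\big)^2\le4^{-r}N,$$
*where the sum is over all $\tau$ with $(\tau-\ell,\tau]\subset I$.*

*Proof.* Put $u=0$ outside $I$. For $\tau\in I$, in increasing order, define
$$\xi_\tau=\beta+(\kappa*x)_\tau+\sum_jd_ju_{\tau-n_j},\qquad q_\tau=\operatorname{sign}\xi_\tau,\qquad u_\tau=\xi_\tau-q_\tau ,$$
with $\operatorname{sign}0=1$. By induction, $|\xi_\tau|\le2$ and $|u_\tau|\le1$. On $I$ we have
$$q=\beta+x+v,\qquad\text{where } v=(\kappa*x-x)-F*u .$$
By (6), $|\hat g\,(\hat\kappa-1)|\le2^{-r}$. Since $K\ge2\lambda$, also $|\hat g\hat F|\le2^{-r}$. Parseval's identity gives $\|g*v\|\le2\cdot2^{-r}\sqrt N$. Finally, $e^*=-(\beta+v)/2$ on $I$. ∎

Whenever $e^*$ is a candidate, Proposition 1 applies with $\eta=2^{-r}\sqrt N$. The bound in (4) is then
$$\gamma=3N2^{-r}+\sqrt N\,\|W\|. \tag{8}$$
In both proofs below, $N\le7m\le7\exp(c\ell^\alpha)$. We take $c\le c_\mu/2$, so that $N2^{-r}$ tends to zero faster than any power of $\ell$.

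### B. Proof of Theorem 2

Put $\mu=\epsilon/8$ and $\beta=1-2\mu$. We run the detector on a slightly larger window, of half-length $m+\ell$ and centered at $0$. Its candidates are defined on $I=[-m-2\ell,m+2\ell]$. Let $N=|I|$ and $x=A1_I$.

Let $\mathcal G$ be the event that $|\kappa*x|\le\mu$ on $I$ and $\sqrt N\|W\|\le\mu/2$. By (7) and Markov's inequality,
$$\Pr\{\mathcal G^c\}\le2Ne^{-2r}+4N^2\sigma^2/\mu^2\le\mu$$
for small $c$ and large $\ell$. On $\mathcal G$ we also have $\gamma\le\mu$ for large $\ell$.

On $\mathcal G$, Lemma 5 supplies a sign sequence $q$. Use its outer symbols as the boundary, so that $q$ is a candidate with error sequence $e^*$. Let $a$ be a minimizing candidate. Proposition 1 at $\tau=0$ gives
$$\sum_jg_ja_{-j}\ge(g*A)_0+\beta-2\gamma\ge(g*A)_0+1-4\mu . \tag{9}$$

Let $\mathcal E_t$ be the event that, for the window $[t-m,t+m]$, some boundary has a minimizing candidate with central symbol $+1$. For $-\ell<t\le0$, this window lies inside the larger one. The restriction of $a$ to it is a minimizer for the boundary that $a$ itself supplies. Hence $a_t=1$ implies $\mathcal E_t$. By (9), on $\mathcal G$,
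$$\sum_jg_j1_{\mathcal E_{-j}}\ge1-2\mu+\tfrac12(g*A)_0 .$$
The right side has mean $1-2\mu$ and never exceeds $3/2$. By stationarity, all the events $\mathcal E_t$ have the same probability. Taking expectations,
$$\Pr\{\mathcal E_0\}\ge1-2\mu-\tfrac32\Pr\{\mathcal G^c\}\ge1-4\mu .$$
The symmetry $(A,W)\mapsto(-A,-W)$ gives the same bound for the symbol $-1$. Both values therefore occur with probability at least $1-8\mu=1-\epsilon$. ∎

### C. Proof of Theorem 3

Here the candidate is pinned near the ends of the window, so in those places we let the modulator choose the *data*. We do the same near the center, in order to force an error there.

Put $\mu=1/5$, $\beta=1/2$, $I=[-m-2\ell,m+\ell]$ and $N=|I|$. Define
$$\mathcal Z=[-m-2\ell,-m)\ \cup\ (-\ell,0]\ \cup\ (m-\ell,m+\ell],\qquad \mathcal F=I\setminus\mathcal Z ,$$
so that $|\mathcal Z|=5\ell$. Let $x=A1_{\mathcal F}-1_{\mathcal Z}$. Then
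$$\beta+\kappa*x=\kappa*\big(\tfrac12-1_{\mathcal Z}\big)+\kappa*(A1_{\mathcal F}).$$
The first term is bounded by $3/5$. By (7), for large $\ell$, the second is bounded by $1/5$ throughout $I$ with probability at least $1/2$. In that case Lemma 5 supplies a sequence $q$, which depends only on the data in $\mathcal F$.

With conditional probability $2^{-5\ell}$, the data satisfy $A_\tau=-q_\tau$ on $\mathcal Z$. Assume that they do. Let $a^*$ equal $q$ on $\mathcal F$ and $+1$ on $\mathcal Z$. Its error sequence is exactly $e^*=(x-q)/2$. Moreover,
$$e^*_\tau=\min\{0,A_\tau\}\quad\text{for }\tau\in\mathcal Z. \tag{10}$$

For large $\ell$, Lemma 5 gives $y_0^*=(g*e^*)_0\le-1/8$. So there is $j\in[0,\ell)$ with $e^*_{-j}=-1$ and $g_j\ge1/(8\ell)$. Consider the window of half-length $m$ centered at $t=-j$. Its boundary instants lie in $\mathcal Z$, so $a^*$ is a candidate for the all-ones boundary.

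By (10), every candidate has $e_\tau\ge e^*_\tau$ on $(-\ell,0]$. Since $g\ge0$, every candidate with $e_t=0$ satisfies
$$y_0\ge y_0^*+1/(8\ell). \tag{11}$$
Suppose that the noise in this window satisfies $\|W\|\le w_0$, where $w_0=1/(40\ell\sqrt N)$. Then (8) gives $\gamma\le1/(20\ell)$ for large $\ell$. By Proposition 1, every candidate with $f(e)\le f(e^*)$ has $|y_0-y_0^*|\le1/(10\ell)$, which rules out (11). Hence $S_t(m,\mathbf 1)>0$.

Let $\mathcal D_t$ be the event that $S_t(m,\mathbf 1)>0$ for *every* noise vector of norm at most $w_0$. It depends only on the data, and its probability does not depend on $t$. We have shown that the union of the $\ell$ events $\mathcal D_t$, $-\ell<t\le0$, has probability at least $2^{-5\ell-1}$.

For small $c$, Markov's inequality gives $\Pr\{\|W\|\le w_0\}\ge1/2$ in the window centered at $0$. By independence,
$$\Pr\{S_0(m,\mathbf 1)>0\}\ge\frac{2^{-5\ell}}{4\ell}\ge2^{-6\ell}.\qquad∎$$

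### D. Other comments

The long floor is caused by pinning. Suppose that the detector instead minimizes (1) over the boundary symbols as well. Without noise, it can then be misled only by error sequences with exactly zero output. These are the sequences studied in [8], [9], and an elementary count shows that they are rare.

**Proposition 2.** *Let $W=0$ and $h_0h_\ell\ne0$, and put $n=\lfloor(2m+1)/\ell\rfloor+2$. The detector with unpinned boundaries has error probability, ties included, at most $4n\ell\,2^{-n}$.*

*Proof.* The true sequence has zero cost. An error therefore requires a non-zero $e$ with $e_\tau\in\{0,A_\tau\}$ and $f(e)=0$. Such an $e$ obeys a linear recurrence in both directions, so any $\ell$ consecutive entries determine it.

Choose $n$ disjoint blocks of length $\ell$ in $[-m-\ell,m+\ell]$. If the sparsest block has weight $j$, then $j\ge1$ and $e$ has weight at least $jn$. At most $n(2\ell)^j$ sequences are of this kind. The error probability is thus at most $n\sum_{j\ge1}(2\ell\,2^{-n})^j$. This gives the claim when $2\ell\,2^{-n}\le1/2$, and otherwise the claim is trivial. ∎

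So, without noise, the unpinned detector reaches error probability $\epsilon$ on every channel with $m=O(\ell\log(\ell/\epsilon))$. For $\epsilon=2^{-7\ell}$ this is $O(\ell^2)$. By Corollary 1, the all-ones detector needs $\exp(\Theta(\sqrt\ell))$ in the worst case for the same target.

**Remark 2.** Theorem 1 holds at every time instant. Under its hypotheses, the joint distributions of any $j$ reliabilities, computed by the formulas of [1] for two windows $m,m'\ge n$, differ by at most $j\,2^{-n/(3\ell)}$ in total variation.

## VI. Conclusion

At high SNR, the window that a truncated MLM detector needs in order to forget its boundary is $\exp(\Theta(\sqrt\ell))$ on the worst binary ISI channel of memory $\ell$. It is $\exp(\Theta(\ell^{1/3}))$ on the channels $(1-D)(1+D)^{\ell-1}$. These statements are asymptotic in $\ell$, and we have not optimized the constants.

Two questions remain open here. For the fixed all-ones boundary, our bounds match only at target error probabilities below $2^{-6\ell}$. We have not shown that this boundary causes errors with constant probability at superpolynomial $m$. Also, Theorem 1 requires high SNR, and it would be interesting to know whether its window suffices at every noise level.

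## Appendix: Proof of Lemma 4

We follow [13]. For $0\le j<r$ put
$$n_j=\lambda j^2+1,\qquad d_j=\prod_{i\ne j}\frac{n_i}{n_i-n_j}.$$
These are the Lagrange weights for extrapolating to $0$ from the nodes $n_j$. Hence $\hat F(\omega)$ is the error at $0$ in interpolating the function $s\mapsto e^{-i\omega s}$. By the Hermite–Genocchi formula,
$$|\hat F(\omega)|\le\frac{|\omega|^r}{r!}\prod_jn_j\le(\lambda|\omega|)^r\,r!\le(\lambda r|\omega|)^r ,$$
where we used $n_j\le\lambda(j+1)^2$.

Next,
$$d_0=\prod_{i=1}^{r-1}\Big(1+\frac1{\lambda i^2}\Big)\le e^{\pi^2/(6\lambda)}.$$
For $j\ge1$,
$$|d_j|\le\frac{d_0}{\lambda j^2}\prod_{\substack{1\le i<r\\ i\ne j}}\frac{i^2}{|i^2-j^2|}=\frac{d_0}{\lambda j^2}\cdot\frac{2\,((r-1)!)^2}{(r-1-j)!\,(r-1+j)!}\le\frac{2d_0}{\lambda j^2}.$$
Therefore
$$\sum_j|d_j|\le d_0\Big(1+\frac{\pi^2}{3\lambda}\Big)\le e^{5/\lambda}\le e^{\mu/2}\le1+\mu .\qquad∎$$
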